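# AN ASYMPTOTICALLY SHARP SPECTRAL PACKING THEOREM FOR CONSTRAINT DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a constraint matrix $A$ of full column rank are to be divided among $k$ processors so that every block satisfies $A_l^TA_l\succeq\theta A^TA$. Suppose that each row has leverage at most $1/r$, and let $2\le k\le r$. We show that the largest share $\theta$ that can be guaranteed in all dimensions satisfies $k\theta=(1-\sqrt{k/r})^2+O(r^{-1/4})$. For all $k\le r-O(\log r)$ this share is positive, and we determine it within an absolute factor. Unequal shares are also treated. The results are a spectral counterpart of the packing theorems of Nash-Williams, Tutte and Edmonds. They are existence results, and no polynomial-time construction is given. For linearly constrained strongly convex programs with sufficiently redundant active constraints, they yield a neighborhood, of relative radius independent of the problem size, from which parallel constraint distribution terminates in one iteration.

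**Key words.** Parallel Optimization, Constraint Distribution, Base Packing, Frames, Interlacing Polynomials

**Abbreviated title.** Spectral Packing of Constraints

## 1. Introduction.

Consider the program

$$\text{minimize } f(x)\quad\text{subject to}\quad a_i^Tx\le\beta_i,\quad i=1,\dots,m, \tag{1.1}$$

where $f$ is differentiable and strongly convex on $\mathbb R^n$. The parallel constraint distribution (PCD) method of Ferris and Mangasarian [13] divides the constraints into blocks $S_1,\dots,S_k$, one for each processor. Further analyses appear in [12, 3]. The theorem of [13] for quadratic programs takes the blocks as given and assumes that each is linearly independent, which is impossible once $m>kn$. We ask how good the blocks can be made in that case, and how their quality depends on the number of processors.

When a block cannot be independent, one would like it to span $\mathbb R^n$ in a numerically stable way. Write $M(S)=\sum_{i\in S}a_ia_i^T$ and $M=M(\{1,\dots,m\})$. Given *shares* $\theta_l>0$, we seek a partition with

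$$M(S_l)\succeq\theta_lM,\qquad l=1,\dots,k. \tag{1.2}$$

Some hypothesis must exclude indispensable constraints. We call the vectors *$r$-redundant* if

$$M\succ0\quad\text{and}\quad a_i^TM^{-1}a_i\le1/r,\qquad i=1,\dots,m.$$

The *leverages* $a_i^TM^{-1}a_i$ sum to $n$, so one can take $r=m/n$ when they are equal. Edmonds' form [10] of the Nash-Williams–Tutte theorem implies that $r$-redundant vectors contain $\lfloor r\rfloor$ disjoint bases, and in general there are no more. It says nothing about the shares.

The solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [18] gives shares independent of $m$ and $n$. Two blocks can be obtained when $r>4$ [5, 17], and repeated halving, as in [14, 20], produces a number of blocks that is a fixed fraction of $r$. At the other extreme, $k=r$ blocks cannot have dimension-free shares [7]. A *single* stable spanning subset with little more than $n$ elements can be extracted by barrier methods [2, 1, 6]. Those results do not give a partition, in which all blocks compete for the same vectors.

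We show that a block with share $\theta$ uses up about $(1+\sqrt{r\theta})^2$ of the $r$ units of redundancy, and that these costs add. Precisely, put

$$C=\sum_{l=1}^k\bigl(1+\sqrt{r\theta_l}\bigr)^2. \tag{1.3}$$

Every $r$-redundant family has a partition satisfying (1.2) if $C+48C^{3/4}\le r$ (Theorem 3.2). For $k\ge2$, some such family has none if $C>r+2\sqrt r+1$ (Theorem 4.1). A second argument gives equal shares of the optimal order for every $k\le r-80\log_2r-2304$ (Theorem 3.4). Thus asymptotically all of the disjoint spanning sets promised by matroid theory can be made stable at the same time. We know of no earlier result that reaches $(1-o(1))r$ blocks or identifies the limiting share.

Section 2 proves a selection theorem for the least eigenvalue. It uses the interlacing and multivariate barrier methods of [18], with a lower barrier in the spirit of [2]. (Lower root bounds for a different selection problem appear in [8].) If only traces are controlled, such a theorem stops at $k=r/2$, and for general random vectors this limit is real (Remark 2.4). Section 3 passes it in two ways: by serving a few processors at a time, and by ordering the constraints. Section 4 proves optimality, and Section 5 returns to PCD. Our constants are large and have not been optimized. We do not know whether the logarithmic term is necessary, or whether the recent algorithms of [11, 15] can be adapted to construct these partitions in polynomial time.

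We use the following notation. For real symmetric matrices, $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is positive semidefinite (psd) and positive definite, respectively. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\mathbb E$ denotes expectation, and $y_+=\max\{y,0\}$. The derivative of a function of a matrix in the direction $U$ is written $D_U$.

## 2. A selection theorem for the least eigenvalue.

Let $P$ be a real polynomial in the entries of a symmetric $N\times N$ matrix. We call $P$ *stable* if $P(Z)\ne0$ for every complex symmetric $Z$ with $\operatorname{Im}Z\succ0$. The determinant is stable. A real symmetric $Y$ is *above the roots* of $P$ if $P(Y')>0$ for all $Y'\succeq Y$. We put

$$\Phi_P(Y;U)=D_UP(Y)/P(Y).$$

We begin with some standard consequences of stability.

LEMMA 2.1. *Let $P$ be stable and let $V,U$ be psd.*

*(a) The polynomial $P+D_VP$ is stable.*

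*(b) Let $Y$ be above the roots of $P$, and put $\varphi(z)=P(Y-zV)$. There are numbers $w_1,\dots,w_d>0$ and $c_0,\dots,c_d\ge0$ such that, with $w_0=0$,*

$$\varphi(z)=P(Y)\prod_{q=1}^d(1-w_qz),\qquad \sum_{q=1}^dw_q=\Phi_P(Y;V), \tag{2.1}$$

$$\Phi_P(Y-zV;U)=\Phi_P(Y;U)+\sum_{q=0}^d\frac{c_qz}{1-w_qz}. \tag{2.2}$$

*In particular, $\Phi_P(Y;V)\ge0$ and $\Phi_P(Y+V;U)\le\Phi_P(Y;U)$.*

Proof. (a) If $\operatorname{Im}Z\succ0$, then $\zeta\mapsto P(Z+\zeta V)$ has no zero in the closed upper half-plane. Its logarithmic derivative at $0$ is therefore zero or has negative imaginary part, so it is not $-1$.

(b) Let $p(\zeta,\eta)=P(Y+\zeta V+\eta U)$, and note that $p(0,0)\ne0$. Approximate $V$ and $U$ by positive definite matrices and apply Hurwitz's theorem. This shows that $p(\zeta,0)\neq0$ and $p(\zeta,\eta)\ne0$ when $\zeta$ and $\eta$ lie in the open upper half-plane. Hence the zeros of $\varphi$ are real. They are positive because $Y$ is above the roots, and (2.1) follows.

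Fix $\zeta$ with $\operatorname{Im}\zeta>0$. The zeros of $p(\zeta,\cdot)$ are nonzero and lie in the closed lower half-plane, so $\operatorname{Im}\Phi_P(Y+\zeta V;U)\le0$. After conjugation, we see that the real rational function $z\mapsto\Phi_P(Y-zV;U)$ has nonnegative imaginary part on the upper half-plane. Any such function is a sum of a real constant, a nonnegative multiple of $z$, and nonnegative multiples of $1/(z_q-z)$, where the $z_q$ are its poles. Here the poles are among the numbers $1/w_q$. Subtracting the value at $z=0$ gives (2.2). The last assertion follows by setting $z=-1$. □

The next lemma is the barrier step. Its loss factor $1-h$ depends on the largest of the numbers $w_q$, which may be much smaller than their sum.

LEMMA 2.2. *Let $P$ be stable, $Y$ above its roots, $W$ psd, and $s,h\in(0,1)$. Suppose that $\varphi(z)=P(Y-zsW)$ has no zero in $(0,1/h)$ and that*

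$$s\,\Phi_P(Y;W)\le(1-s)(1-h). \tag{2.3}$$

*Then $X=Y-sW$ is above the roots of $P^+=P+D_WP$, and $\Phi_{P^+}(X;U)\le\Phi_P(Y;U)$ for all psd $U$.*

Proof. Let $V$ be psd. By Lemma 2.1, $\Phi_P(Y+V;sW)\le\Phi_P(Y;sW)<1$. Apply (2.1) at the point $Y+V$ in the direction $sW$. Every $w_q$ there is less than $1$, so $P(X+V)>0$. Thus $X$ is above the roots of $P$. Since $P^+=P\cdot(1+\Phi_P(\cdot\,;W))$, it is also above the roots of $P^+$.

Now take the numbers $w_q,c_q$ belonging to the point $Y$ and the direction $sW$. By hypothesis $0\le w_q\le h$. Put

$$g(z)=D_UP(Y-zsW),\qquad \varphi_q(z)=\frac{\varphi(z)}{1-w_qz}.$$

For a polynomial $p$ let $\Lambda p=p(1)-p'(1)/s$. Then $P^+(X)=\Lambda\varphi>0$ and $D_UP^+(X)=\Lambda g$. By (2.2),

$$\Lambda g=\Phi_P(Y;U)\,\Lambda\varphi+\sum_{q=0}^dc_q\,\Lambda(z\varphi_q).$$

We have $\varphi_q(1)>0$, and differentiation gives

$$\Lambda(z\varphi_q)=\frac{\varphi_q(1)}{s}\Bigl(s-1+\sum_{j\ne q}\frac{w_j}{1-w_j}\Bigr)\le\frac{\varphi_q(1)}{s}\Bigl(s-1+\frac{s\,\Phi_P(Y;W)}{1-h}\Bigr)\le0.$$

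Hence $\Lambda g/\Lambda\varphi\le\Phi_P(Y;U)$. □

THEOREM 2.3 (SELECTION ABOVE A TARGET MATRIX). *Let $v_1,\dots,v_m$ be independent, finitely supported random vectors in $\mathbb R^N$, and let $W_i=\mathbb E\,v_iv_i^T$. Let $T$ be real symmetric, let $s_i,h_i\in(0,1)$, and put*

$$Y_i=\sum_{j\ge i}s_jW_j-T,\qquad i=1,\dots,m+1.$$

*Assume that $Y_1\succ0$ and that, for each $i\le m$,*

$$\omega_i:=s_i\operatorname{tr}(Y_1^{-1}W_i)\le(1-s_i)(1-h_i). \tag{2.4}$$

*Assume also that each $i\le m$ satisfies at least one of the following conditions:*

*(a) $\omega_i\le h_i$;*

*(b) $Y_i\succ0$ and $s_iW_i\preceq h_iY_i$.*

*Then $\sum_iv_iv_i^T\succ T$ with positive probability.*

Proof. Let $P_i(X)=\mathbb E\det(X+\sum_{j\le i}v_jv_j^T)$. The determinant is affine in rank-one directions, so independence gives $P_i=P_{i-1}+D_{W_i}P_{i-1}$. By Lemma 2.1 all the $P_i$ are stable.

We show by induction that $Y_i$ is above the roots of $P_{i-1}$ and that

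$$\Phi_{P_{i-1}}(Y_i;U)\le\operatorname{tr}(Y_1^{-1}U)\quad\text{for all psd }U. \tag{2.5}$$

This holds for $i=1$ because $P_0=\det$. Suppose it holds for some $i\le m$. Then (2.4) and (2.5) give (2.3) for $P_{i-1},Y_i,W_i,s_i,h_i$. To apply Lemma 2.2 we must check that $P_{i-1}(Y_i-zs_iW_i)\ne0$ for $0<z<1/h_i$.

In case (a), the positive numbers $w_q$ of (2.1) have sum at most $\omega_i\le h_i$, which suffices. In case (b), the matrix $Y_i-zs_iW_i$ is positive definite, and $P_{i-1}$ is positive on such matrices by its definition. Lemma 2.2 now gives the assertion for $i+1$.

Since $Y_{m+1}=-T$, the monic polynomial

$$\chi(\mu)=\mathbb E\det\Bigl(\mu I-T+\sum_iv_iv_i^T\Bigr)$$

has no zero in $[0,\infty)$. By stability it is real-rooted, and it remains so for any other independent, finitely supported distributions of the $v_i$.

We use the interlacing principle of [18], as stated in [4, Lemma 2.4]: if all convex combinations of finitely many monic polynomials of equal degree are real-rooted, then for each convex combination one of the polynomials has largest zero at most that of the combination. The polynomials obtained by fixing the value of $v_1$ satisfy this hypothesis, because their convex combinations correspond to other distributions of $v_1$. So $v_1$, and then $v_2,\dots,v_m$ in turn, can be fixed without increasing the largest zero. For the resulting outcome all eigenvalues of $T-\sum_iv_iv_i^T$ are negative. □

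**2.4. Remark: traces alone do not suffice.** If $\sum_iW_i=I$ and $\mathbb E\|v_i\|^2\le\tau$, then some outcome has largest eigenvalue at most $(1+\sqrt\tau)^2$ [18]. The matching bound $(1-\sqrt\tau)^2$ for the least eigenvalue would settle our problem for equal shares, with $\tau=k/r$. However, no positive bound depending only on $\tau$ holds when $\tau>1/2$.

To see this, let $1/\eta\ge4$ be an even integer and let $\alpha=\frac12+\eta$. Index the coordinates by the nodes of a tree of depth $D$ whose root has $1/\eta$ children and whose other internal nodes have $(1-\alpha)/\eta$ children. For each node $c$ with parent $c'$, take the vector $\sqrt\alpha\,e_c\pm\sqrt\eta\,e_{c'}$ with an independent uniform sign. For each leaf $c$, take also the deterministic vector $\sqrt{1-\alpha}\,e_c$. Then $\sum_iW_i=I$ and $\|v_i\|^2\le\frac12+2\eta$.

Whatever the signs, there is a vector $y$ with root coordinate $1$ that is orthogonal to all vectors of the first kind. It satisfies

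$$\sum_i(v_i^Ty)^2=\Bigl(\frac{1-\alpha}{\alpha}\Bigr)^D,$$

which tends to zero with $D$. The proofs below must therefore use the structure of the partition problem.

## 3. Distribution of redundant constraints.

Call a family a *$\rho$-frame* if $\|a_i\|\le1$ for all $i$ and $M\succeq\rho I$. Call it *tight* if $M=\rho I$. The substitution $a_i\mapsto\sqrt r\,M^{-1/2}a_i$ turns an $r$-redundant family into a tight $r$-frame, and turns (1.2) into

$$M(S_l)\succeq t_lI,\qquad t_l=r\theta_l.$$

Every $\rho$-frame is $\rho$-redundant. Consequently, targets $t_l$ that can be met for all tight $\rho$-frames can be met for all $\rho$-frames.

LEMMA 3.1. *Let $t_1,\dots,t_k>0$, $b_l=1+\sqrt{t_l}$ and $B=\sum_lb_l$. If $B<\rho$ and*

$$\sum_lb_l^2+\frac{B^2}{\rho-B}\le\rho, \tag{3.1}$$

*then every $\rho$-frame has a partition with $M(S_l)\succeq t_lI$ for all $l$.*

Proof. We may assume that the frame is tight. Put $y_l=t_l+\sqrt{t_l}=b_l^2-b_l$ and $\sigma=\sum_ly_l<\rho$. Regard $\mathbb R^{kn}$ as a sum of $k$ copies of $\mathbb R^n$. Independently for each $i$, let $v_i$ be the vector $a_i$ placed in copy $l$ with probability $y_l/\sigma$.

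In Theorem 2.3 take $T=\bigoplus_lt_lI$, $s_i=\sigma/\rho$ and $h_i=B/\rho$. Then $Y_1=\bigoplus_l\sqrt{t_l}\,I\succ0$ and

$$\omega_i=\frac{\|a_i\|^2}{\rho}\sum_l\frac{y_l}{\sqrt{t_l}}\le\frac B\rho.$$

Thus condition (a) holds. Inequality (2.4) follows from $\rho B/(\rho-B)\le\rho-\sigma$, which is a rearrangement of (3.1). Each outcome defines a partition with $\sum_iv_iv_i^T=\bigoplus_lM(S_l)$, and Theorem 2.3 supplies the required one. □

For every $r$, this lemma gives positive shares when $k<r/2$. For $k=2$ this is the condition $r>4$ of [5].

The error term in (3.1) is small when $B$ is small compared with $\rho$. A block with a large target $t$ contributes only about $\sqrt t$ to $B$. We therefore serve a few processors at a time, and keep the constraints needed by all the others in one large block.

THEOREM 3.2 (ADDITIVE COST OF BLOCKS). *Let $a_1,\dots,a_m$ be $r$-redundant, let $\theta_1,\dots,\theta_k>0$, and define $C$ by (1.3). If*

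$$C+48C^{3/4}\le r,$$

*then there is a partition satisfying (1.2). In particular, if $k<r':=r-48r^{3/4}$, all the shares can be taken equal to $(\sqrt{r'}-\sqrt k)^2/(kr)$.*

Proof. Put $F(C)=C+48C^{3/4}$. For targets $t_l>0$, write $b_l=1+\sqrt{t_l}$ and $C=\sum_lb_l^2$. We prove by induction on $k$ that every $F(C)$-frame has a partition with $M(S_l)\succeq t_lI$. This suffices, since an $r$-frame is an $F(C)$-frame when $F(C)\le r$.

Let $u=C^{1/4}>1$ and $\rho=F(C)=u^4+48u^3$. Then $\rho\ge49u^3$ and $u^2\le\sqrt\rho\le7u^2$. Any positive $B\le3u^3+\sqrt\rho$ satisfies $B/\rho\le10/49$ and $B/\sqrt\rho\le4u$. Therefore

$$\frac{B^2}{\rho-B}\le\frac{49}{39}\cdot16u^2\le21u^2. \tag{3.2}$$

Suppose first that $\sum_lb_l\le2u^3$, as is the case when $k=1$. Then (3.2) implies (3.1), and Lemma 3.1 gives the partition.

Otherwise let $j$ be the least index with $\sum_{l\le j}b_l\ge u^3$. Every $b_l$ is at most $u^2$, so this sum is at most $2u^3$, and hence $j<k$. Since $b_l^2\ge b_l$,

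$$C':=\sum_{l>j}b_l^2\le C-u^3.$$

By concavity,

$$C^{3/4}-(C')^{3/4}\ge\tfrac34C^{-1/4}(C-C')\ge\tfrac34u^2.$$

Introduce a new target $t_0=F(C')\le\rho$, and put $b_0=1+\sqrt{t_0}$. For the targets $t_0,t_1,\dots,t_j$ we have $B\le3u^3+\sqrt\rho$ and

$$\sum_{l=0}^jb_l^2=1+2\sqrt{t_0}+C+48(C')^{3/4}\le15u^2+\rho-36u^2=\rho-21u^2.$$

By (3.2), Lemma 3.1 applies. It yields the blocks $S_1,\dots,S_j$ and a further block $S_0$, which is an $F(C')$-frame. The induction hypothesis splits $S_0$ into $S_{j+1},\dots,S_k$.

For the last assertion, the stated shares give $C=r'$, and $F(r')\le r$. □

When $r-k$ is small compared with $r^{3/4}$, Theorem 3.2 gives nothing. In that range we use condition (b) of Theorem 2.3. This requires an order in which the later constraints remain a good frame. We obtain it by iterated halving, an idea taken from [14, 20].

LEMMA 3.3. *Let $a_1,\dots,a_m$ be a tight $r$-frame, let $r_j=2^{-j}r$, and suppose that $r_L\ge576$. There are sets $\{1,\dots,m\}=R_0\supseteq R_1\supseteq\dots\supseteq R_L$ with*

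$$\tfrac12r_jI\preceq M(R_j)\preceq\tfrac32r_jI,\qquad j=0,\dots,L.$$

Proof. Kyng, Luh and Song [16] proved that any finite family of vectors admits signs $\epsilon_i$ with

$$\Bigl\|\sum_i\epsilon_ia_ia_i^T\Bigr\|\le4\,\Bigl\|\sum_i(a_ia_i^T)^2\Bigr\|^{1/2}.$$

Since $\|a_i\|\le1$, every set $R_j$ thus has a subset $R_{j+1}$ with

$$\|M(R_{j+1})-\tfrac12M(R_j)\|\le2\|M(R_j)\|^{1/2}.$$

Let $E_j=\|M(R_j)-r_jI\|$, so that $E_0=0$. If $E_j\le12\sqrt{r_j}$ and $r_j\ge576$, then $E_j\le r_j/2$ and

$$E_{j+1}\le6\sqrt{r_j}+2\sqrt{3r_j/2}=(6+\sqrt6)\sqrt2\,\sqrt{r_{j+1}}\le12\sqrt{r_{j+1}}.$$

The lemma follows by induction. □

THEOREM 3.4 (NEARLY $r$ STABLE BLOCKS). *Let $a_1,\dots,a_m$ be $r$-redundant and let $1\le k\le r-80\log_2r-2304$, where $r>1$. There is a partition with*

$$M(S_l)\succeq\frac{(1-k/r)^2}{128\,k}\,M,\qquad l=1,\dots,k.$$

Proof. We may assume that the vectors form a tight $r$-frame. Put $\Delta=r-k$, and choose $L$ with $\Delta/4<r_L\le\Delta/2$. Then $r_L>576$ and $L\le\log_2r\le\Delta/80$. Take the sets of Lemma 3.3, and number the vectors so that each $R_j$ is a final segment of $1,\dots,m$. Define

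$$h_i=\frac{16}{r_j}\quad\text{for }i\in R_j\setminus R_{j+1},\ j<L,\qquad\qquad h_i=\frac12\quad\text{for }i\in R_L.$$

Then $h_i\le1/2$ for all $i$, and

$$\sum_ih_ia_ia_i^T\preceq\bigl(24L+\tfrac34r_L\bigr)I. \tag{3.3}$$

Set

$$\hat r=r-24L-\tfrac78r_L,\qquad s=1-\frac k{\hat r},\qquad t=\frac{s\,r_L}{8k}.$$

We have $\hat r-k\ge(1-\frac3{10}-\frac7{16})\Delta\ge\Delta/4$. Hence $\Delta/(4r)\le s<1$ and $t\ge\Delta^2/(128kr)$.

Independently for each $i$, let $v_i\in\mathbb R^{kn}$ be $a_i$ placed in a uniformly random copy of $\mathbb R^n$. We apply Theorem 2.3 with $T=tI$ and $s_i=s(1-h_i)$. The matrix $Y_i$ has $k$ equal diagonal blocks

$$\frac sk\Bigl(\sum_{p\ge i}(1-h_p)a_pa_p^T-\frac{r_L}8I\Bigr).$$

By (3.3), $Y_1\succeq(s\hat r/k)I\succ0$. Since $\operatorname{tr}W_i\le1$,

$$\omega_i\le(1-h_i)\frac k{\hat r}=(1-h_i)(1-s)\le(1-h_i)(1-s_i).$$

This is (2.4). For $i\in R_L$ it also gives $\omega_i\le1/2=h_i$, which is condition (a).

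Now let $i\in R_j\setminus R_{j+1}$ with $j<L$. All of $R_{j+1}$ comes after $i$, and $r_L\le r_{j+1}$. Hence

$$Y_i\succeq\frac sk\Bigl(\frac{r_{j+1}}4-\frac{r_{j+1}}8\Bigr)I=\frac{s}{kh_i}\,I.$$

As $s_iW_i\preceq(s/k)I$, condition (b) holds. Theorem 2.3 gives a partition with $M(S_l)\succ tI=(t/r)M$ for all $l$. □

**3.5. Remark: graphs.** Take the $a_i$ to be the signed incidence vectors of the edges of a connected graph, in the space orthogonal to the constants. Then $M$ is the Laplacian and the leverages are the effective resistances. If these are at most $1/r$, Theorem 3.4 divides the edges into $r-O(\log r)$ spanning subgraphs. The Laplacian of each dominates a multiple of the original Laplacian, with a factor independent of the size of the graph.

For an edge-transitive graph on $\nu$ vertices one can take $r=m/(\nu-1)$. Such a graph has at most $r$ edge-disjoint connected spanning subgraphs, so the spectral requirement costs only $O(\log r)$ of them.

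## 4. Optimality.

For a random tight frame, no subset has a substantially larger least eigenvalue than a typical subset of the same size. This gives a converse to Section 3.

THEOREM 4.1 (NECESSARY CONDITIONS). *Let $k\ge2$, $r>1$ and $\theta_1,\dots,\theta_k>0$. Suppose that every $r$-redundant family, in every dimension, has a partition satisfying (1.2). Then $k\le r$,*

$$C\le(1+\sqrt r)^2\qquad\text{and}\qquad\min_l\theta_l\le\frac{(\sqrt{r-1}-\sqrt{k-1})^2}{kr}.$$

Proof. Fix $\rho>r$, and let $\delta=1/\rho$ and $m=\lceil\rho n\rceil$. Let $A$ consist of the first $n$ columns of a Haar-distributed matrix in $SO(m)$. Denote its rows by $a_i^T$, so that $M=I$, and denote by $A_S$ the submatrix with rows in $S$. We use two known facts.

(i) If $G$ is a $K$-Lipschitz function on $SO(m)$ in the Frobenius norm and $m\ge3$, then

$$\operatorname{Prob}(|G-\mathbb EG|\ge y)\le2\exp(-cmy^2/K^2)$$

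for an absolute constant $c>0$ [19, Chapter 5].

(ii) Let $\delta<p<1$ and $|S|=\lfloor pm\rfloor$. As $n\to\infty$, the mean empirical distribution of the $n$ singular values of $A_S$ converges to a law whose support has least point [22, 9]

$$\psi(p)=\sqrt{p(1-\delta)}-\sqrt{\delta(1-p)}.$$

The function $\|a_i\|$ is $1$-Lipschitz and has mean at most $\sqrt\delta<r^{-1/2}$. By (i) and the Borel–Cantelli lemma, the rows are almost surely $r$-redundant for all large $n$.

Fix rationals $p\in(\delta,1)$ and $\xi>\psi(p)$. For $|S|=\lfloor pm\rfloor$ let

$$G_S=\sum_{j=1}^n\bigl(\xi-\sigma_j(A_S)\bigr)_+,$$

where the $\sigma_j$ are the singular values. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $G_S$ is $\sqrt n$-Lipschitz. By (ii), $\mathbb EG_S\ge c_1n$ for some $c_1>0$ and all large $n$. By (i),

$$\operatorname{Prob}(G_S=0)\le2\exp(-cc_1^2mn).$$

There are at most $2^m$ sets $S$. Hence almost surely, for all large $n$, every set $S$ of at most $pm$ indices has $\lambda_{\min}(M(S))<\xi^2$. Fix a sequence of matrices that is eventually $r$-redundant and has this property for all the countably many pairs $(p,\xi)$.

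For each large $n$ take a partition satisfying (1.2). Along a subsequence, $|S_l|/m\to p_l$ with $\sum_lp_l=1$. Every block contains at least $n$ vectors, so $\delta\le p_l\le1-\delta$ and $k\le\rho$. Letting $p$ decrease to $p_l$ and $\xi$ to $\psi(p_l)$, we obtain $\sqrt{\theta_l}\le\psi(p_l)$. Therefore

$$1+\sqrt{\rho\theta_l}\le1+\sqrt{\rho p_l}-\sqrt{1-p_l}\le\sqrt{\rho p_l}+p_l\le\sqrt{p_l}\,(1+\sqrt\rho).$$

Squaring and summing gives $C\le(1+\sqrt\rho)^2$. Also, some $p_l$ is at most $1/k$, and $\psi$ is increasing, so

$$\min_l\theta_l\le\psi(1/k)^2=\frac{(\sqrt{\rho-1}-\sqrt{k-1})^2}{k\rho}.$$

Now let $\rho$ decrease to $r$. □

Let $\theta(k,r)$ be the supremum of the common shares $\theta\ge0$ that can be guaranteed to $k$ blocks, over all $r$-redundant families in all dimensions.

COROLLARY 4.2 (THE OPTIMAL SHARE). *Uniformly for $2\le k\le r$,*

$$k\,\theta(k,r)=\bigl(1-\sqrt{k/r}\bigr)^2+O(r^{-1/4}).$$

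*If $2\le k\le r-80\log_2r-2304$ and $r>1$, then*

$$\tfrac1{128}(1-k/r)^2\le k\,\theta(k,r)\le(1-k/r)^2.$$

Proof. Theorem 4.1 gives $k\,\theta(k,r)\le(\sqrt{r-1}-\sqrt{k-1})^2/r$. The right side is at most $(1-\sqrt{k/r}+r^{-1/2})^2$. It is also at most $(1-k/r)^2$, because $(\sqrt{r-1}+\sqrt{k-1})^2\ge r$.

The first lower bound follows from Theorem 3.2 if $k<r-48r^{3/4}$. For larger $k$ it is trivial, since the main term is then $O(r^{-1/2})$. The second lower bound is Theorem 3.4. □

## 5. Consequences for parallel constraint distribution.

We consider the $k$-block form of the iteration in [13, Section 3], with a step length $\lambda$. Given multipliers $u\in\mathbb R^m$, $u\ge0$, and a parameter $\gamma>0$, processor $l$ solves

$$\begin{array}{ll}\text{minimize}& f(x)+\dfrac1{2\gamma}\displaystyle\sum_{i\notin S_l}\bigl(\gamma(a_i^Tx-\beta_i)+u_i\bigr)_+^2\\[2mm] \text{subject to}& a_i^Tx\le\beta_i,\quad i\in S_l.\end{array} \tag{5.1}$$

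It returns any Karush–Kuhn–Tucker multipliers $\hat u_i$, $i\in S_l$. The next iterate is $u^+=u+\lambda(\hat u-u)$.

The following local result concerns degenerate programs, in which many more than $n$ constraints are active. Here $M$ and $M(S)$ are formed from the weighted normals $u_ia_i$, so the distribution depends on the current multipliers.

THEOREM 5.1 (TERMINATION IN ONE ITERATION). *Let $\bar x$ solve (1.1), let $u\ge0$, and put $J=\{i:u_i>0\}$. Suppose that the vectors $u_ia_i$ are $r$-redundant and that the blocks satisfy (1.2) with a common share $\theta\in(0,1)$, as provided by Theorem 3.2 or Theorem 3.4. Suppose that some optimal multiplier $\bar u$ vanishes outside $J$ and satisfies*

$$\sum_{i\in J}(\bar u_i/u_i-1)^2\le\theta. \tag{5.2}$$

*Then every subproblem (5.1) has the solution $\bar x$, and for $\lambda=1/k$ the vector $u^+$ is an optimal multiplier of (1.1).*

Proof. Since $\theta<1$, we have $\bar u_i>0$ on $J$. Thus all constraints in $J$ are active at $\bar x$. Let

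$$d=\sum_i(\bar u_i-u_i)a_i=\sum_{i\in J}(\bar u_i/u_i-1)\,u_ia_i.$$

By (5.2), $d^TM^{-1}d\le\theta$, and hence $d^TM(S_l)^{-1}d\le1$. Also $u_i^2a_i^TM(S_l)^{-1}a_i\le1$ for $i\in S_l$. By the Cauchy–Schwarz inequality, the numbers

$$\tilde u_i=u_i\bigl(1+u_ia_i^TM(S_l)^{-1}d\bigr),\qquad i\in S_l,$$

are nonnegative. They vanish outside $J$ and satisfy $\sum_{i\in S_l}(\tilde u_i-u_i)a_i=d$.

The gradient of the objective of (5.1) at $\bar x$ is

$$\nabla f(\bar x)+\sum_{i\notin S_l}u_ia_i=-d-\sum_{i\in S_l}u_ia_i=-\sum_{i\in S_l}\tilde u_ia_i.$$

Thus $\bar x$ satisfies the Karush–Kuhn–Tucker conditions of (5.1). It is the only solution, by strong convexity.

Whatever multipliers processor $l$ returns, they are nonnegative, are supported on active constraints, and satisfy $\sum_{i\in S_l}(\hat u_i-u_i)a_i=d$. Summing over $l$ and taking $\lambda=1/k$ gives

$$\sum_iu_i^+a_i=\sum_i\bar u_ia_i=-\nabla f(\bar x).$$

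Since $u^+\ge0$ is supported on active constraints, it is optimal. □

The relative radius $\sqrt\theta$ in (5.2) depends only on $k$ and $r$. It does not depend on $m$, $n$, $\gamma$ or the conditioning of $f$.

**5.2. Remark: a global rate for least squares.** Suppose that the constraints are equations with $r$-redundant normals $a_i$, to be satisfied in the least squares sense, and that the blocks have common share $\theta>0$. Let $\bar x$ be the solution and let $g=M(x-\bar x)$ be the gradient at $x$. The iteration

$$x^+=x-\lambda Hg,\qquad H=\frac1{k^2}\sum_{l=1}^kM(S_l)^{-1},$$

is a damped form of the method of [21], in which each processor solves a system built from its own block. Operator convexity of the inverse and (1.2) give

$$M^{-1}\preceq H\preceq(k\theta)^{-1}M^{-1}.$$

With $\lambda=2k\theta/(1+k\theta)$, each iteration therefore multiplies the error in the $M$-norm by at most $(1-k\theta)/(1+k\theta)$.

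Fix $\epsilon>0$. By Theorem 3.4, once $r$ is large enough there is, for every $k\le(1-\epsilon)r$, a distribution with $k\theta\ge\epsilon^2/128$. For this class of problems, the number of iterations needed for a given relative accuracy is then bounded independently of $m$, $n$, the conditioning of $M$ and the number of blocks.
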